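# The price of not knowing the eigenvalue: sharp complexity bounds for preconditioned eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditioned eigensolvers are often measured against PCGNULL, the preconditioned conjugate gradient method for the singular system whose shift is the exact eigenvalue. We determine how closely an eigensolver can follow this ideal algorithm. Let $\kappa\ge2$ bound the condition number of the preconditioned matrix. Let $g\le1/4$ and $\omega\le g/\kappa$ be lower bounds for the relative spectral gap and for the cosine of the initial angle. We assume exact arithmetic, known a priori bounds and unrestricted dimension. Then the best deterministic eigensolver reduces the eigenvalue error to a fraction $\varepsilon\le1/4$ of $g$ with a worst-case number of matrix-vector products of exact order

$$\sqrt{\kappa/g}\,\log\frac1{\omega\varepsilon}+\sqrt\kappa\,\log\frac1g\,\log^2\frac1\omega .$$

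The first term is the PCGNULL bound. The second implies that matching $k$ steps of PCGNULL on all problems takes a deterministic method of the order of $k^2$ steps. For any fixed probability of success, a randomized method removes the second term, with the same initial vector.

*Key words:* Symmetric generalized eigenvalue problem, preconditioning, conjugate gradient, complexity, lower bound, inner-outer iteration, randomization

*MSC:* 65F15, 65Y20

## 1 Introduction

Consider a pencil $B-\mu A$ of real symmetric $n$-by-$n$ matrices with $A>0$ and eigenvalues $\mu_1\ge\dots\ge\mu_n$. We want to compute $\mu_1$ and its eigenvector $u_1$ using products with $A$ and $B$ and solves with a symmetric positive definite preconditioner $T$. We assume that

$$\kappa^{-1}T\le A\le T,\qquad 0\le B\le A,\qquad \mu_1-\mu_2\ge g. \tag{1}$$

Given an interval containing the spectrum, the condition on $B$ is achieved by adding a multiple of $A$ and scaling. Thus $g$ is a relative gap. The initial vector $u$ satisfies

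$$|(u,Tu_1)|\ge\omega\,\|u\|_T\|u_1\|_T. \tag{2}$$

With $\mu(x)=(x,Bx)/(x,Ax)$, the goal is a vector $x$ such that

$$\mu_1-\mu(x)\le\varepsilon g. \tag{3}$$

Throughout, $\kappa\ge2$, $0<g,\varepsilon\le1/4$ and $0<\omega\le1/2$. The letters $c$ and $C$ denote positive absolute constants, and we write

$$\ell=\log\frac1\omega,\qquad L=\log\frac{\kappa}{g\omega}.$$

Knyazev (2001) proposed an ideal control algorithm for this problem, called PCGNULL. It is the preconditioned conjugate gradient method for $(\mu_1A-B)x=0$, so it is told the eigenvalue. Knyazev and Neymeyr (2003) found that the error history of the LOBPCG eigensolver nearly coincides with that of PCGNULL on a model problem. They took their tests as evidence that LOBPCG is practically optimal, and argued that inner-outer methods cannot do as well. This raises a question about all eigensolvers: does ignorance of $\mu_1$ cost anything?

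The sharp estimate of Knyazev and Neymeyr (2003) gives a number of steps proportional to $\kappa/g$, once $\mu(u)>\mu_2$. Alimisis et al. (2024) replace this initial condition by a bound on the angle that depends on the preconditioner. Local convergence of locally optimal methods is studied by Wu et al. (2019) and Shen and Liang (2025). Shao et al. (2025) construct a method with the accelerated rate near the eigenvector.

For random initial vectors, Garber et al. (2016), Ge et al. (2016) and Allen-Zhu and Li (2017) analyze inner-outer iterations. The last paper attains $\sqrt{\kappa/g}$ up to polylogarithmic factors. In such bounds a logarithm from the outer iteration is multiplied by a logarithm from the inner one. Lower bounds for problems with a single matrix are due to Kuczyński (1986), Nemirovsky (1991) and Simchowitz et al. (2018). We know of no earlier lower bound that separates the preconditioned eigenvalue problem from its singular linear system.

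Let $N(\kappa,g,\omega,\varepsilon)$ be the worst-case number of steps of the best deterministic eigensolver, as defined in Section 2. Our main result is that, for $\omega\le g/\kappa$,

$$N(\kappa,g,\omega,\varepsilon)\asymp\sqrt{\kappa/g}\,\log\frac1{\omega\varepsilon}+\sqrt\kappa\,\log\frac1g\,\log^2\frac1\omega , \tag{4}$$

with absolute constants in both directions. The lower bound does not need the restriction on $\omega$.

The first term of (4) is the standard bound for PCGNULL, and the second is the price of not knowing $\mu_1$. So a product of two logarithms of $\omega$ is unavoidable for deterministic methods, but it need not be multiplied by $g^{-1/2}$. We also show that randomization removes it.

The proofs borrow several classical devices. The adversary that confines a method to a Krylov-type subspace is that of Nemirovsky (1991), and hiding an eigenvalue outside the explored subspace is familiar from Kuczyński (1986). The degree count for a determinant comes from realization theory; see Kailath (1980). Fictitious masses were used for eigenvalue problems by Car and Parrinello (1985). The new ingredients are the reduction of one eigenvalue problem to many linear systems that cannot share work, and a choice of masses that imitates $A^{-1}$ to high order without inner solves.

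Section 2 fixes the model and shows that a quadratic number of steps always suffices to match PCGNULL. Section 3 proves the lower bound. Section 4 constructs a method that attains it, and Section 5 treats the randomized version.

## 2 The ideal control algorithm

In one *step*, an eigensolver chooses a vector $x_i$ and receives $Ax_i$ and $Bx_i$. It may also perform one solve with $T$. All other operations are free and exact. We take $x_1=u$, and the result must lie in the span of the $x_i$; any other result costs one more step.

The eigensolver is *deterministic* if its choices are functions of $u$, of the parameters $n,\kappa,g,\omega,\varepsilon$, and of the previous answers. We define $N(\kappa,g,\omega,\varepsilon)$ as the least $N$ such that, for every $n$, some deterministic eigensolver with $N$ steps achieves (3) on all problems satisfying (1) and (2).

The change of variables $x\mapsto T^{1/2}x$ lets us assume in the proofs that $T=I$ and $\|u\|=\|u_1\|=1$. Multiplication by $A$ or $B$ then stands for multiplication by $T^{-1}A$ or $T^{-1}B$.

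Put $M=\mu_1A-B$. The $k$-th iterate $u^{(k)}$ of PCGNULL minimizes $(x,Mx)$ over $x=p(M)u$ with $\deg p\le k$ and $p(0)=1$. By (1) and the minimax principle, the nonzero eigenvalues of $M$ lie in $[g/\kappa,1]$. Each such $x$ has the same component along $u_1$ as $u$, so $(x,Ax)\ge\omega^2/\kappa$. The Chebyshev bound gives

$$\mu_1-\mu(u^{(k)})\le\frac{4\kappa}{\omega^2}\exp\left(-4k\sqrt{g/\kappa}\right). \tag{5}$$

Thus PCGNULL achieves (3) in $C\sqrt{\kappa/g}\,(L+\log(1/\varepsilon))$ steps.

There is a simple way to imitate PCGNULL without knowing $\mu_1$.

**Theorem 1** *For every $k$, there is a deterministic eigensolver with $(k+1)(k+2)/2$ steps whose result $x$ satisfies $\mu(x)\ge\mu(u^{(k)})$ on every problem. It does not use $\kappa$, $g$, $\omega$ or $\varepsilon$.*

**PROOF.** Put $w_{0,0}=u$ and $w_{j+1,s}=T^{-1}(Aw_{j,s-1}-Bw_{j,s})$, where $w_{j,s}=0$ unless $0\le s\le j$. By induction,

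$$\left(T^{-1}(\theta A-B)\right)^ju=\sum_{s=0}^j\theta^sw_{j,s}\quad\text{for all }\theta.$$

Hence the span of the vectors $w_{j,s}$ with $j\le k$ contains $u^{(k)}$. Apply the Rayleigh–Ritz method on this span. □

Corollary 6 below shows that the order $k^2$ cannot be improved.

## 3 A lower bound for deterministic eigensolvers

**Theorem 2** *For $\kappa\ge2$, $0<g,\varepsilon\le1/4$ and $0<\omega\le1/2$,*

$$N(\kappa,g,\omega,\varepsilon)\ge c\left(\sqrt{\kappa/g}\,\log\frac1{\omega\varepsilon}+\sqrt\kappa\,\log\frac1g\,\log^2\frac1\omega\right).$$

We need three lemmas. The first is the standard adversary argument, written for two matrices.

**Lemma 3** *Let $\hat A,\hat B$ be symmetric matrices of order $n_0$, and let $\hat u$ be a unit vector. Fix a deterministic eigensolver with $N$ steps in dimension $n\ge n_0+N$, and a unit initial vector $u$. There is an isometry $U:\mathbb R^{n_0}\to\mathbb R^n$ with $U\hat u=u$ such that, on the problem*

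$$A=U\hat AU^T+(I-UU^T),\qquad B=U\hat BU^T,\qquad T=I, \tag{6}$$

*the vectors $y_i=U^Tx_i$ satisfy*

$$y_1=\hat u,\qquad y_{i+1}\in\mathcal E_{i+1}:=\operatorname{span}\{y_j,\hat Ay_j,\hat By_j:\ j\le i\}. \tag{7}$$

**PROOF.** We define $U$ during the run, starting on $\mathcal E_1=\operatorname{span}\{\hat u\}$. Suppose that $U$ is defined on $\mathcal E_i$. Write $x_i=Uy_i+z_i$ with $y_i\in\mathcal E_i$ and $z_i\perp U\mathcal E_i$. Extend $U$ isometrically to $\mathcal E_{i+1}$, keeping its range orthogonal to $z_1,\dots,z_i$. This is possible since $n\ge n_0+N$. Answer with $U\hat Ay_i+z_i$ and $U\hat By_i$.

At the end, extend $U$ to $\mathbb R^{n_0}$ in the same way. All the answers then agree with (6). □

Let $Q=\operatorname{span}\{y_1,\dots,y_N\}$. The result of the eigensolver has the form $Uy+z$ with $y\in Q$ and $U^Tz=0$. If $\hat A>0$ and $\hat B\ge0$, its Rayleigh quotient is at most the largest Rayleigh quotient of $(\hat B,\hat A)$ on $Q$.

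The next lemma shows that a successful eigensolver must solve a whole family of linear systems.

**Lemma 4** *In Lemma 3, let $\kappa^{-1}I\le\hat A\le I$ and $0\le\hat B\le\hat A/2$. Suppose that the eigensolver achieves (3) on all problems satisfying (1) and (2). Then for every $\theta\in[1/2+g,1]$ there is $y\in Q$ with*

$$\|\hat u-(\theta\hat A-\hat B)y\|<\omega. \tag{8}$$

**PROOF.** Put $M=\theta\hat A-\hat B>0$, and let $v$ be the orthogonal projection of $\hat u$ onto $(MQ)^\perp$. If (8) fails for all $y\in Q$, then $\|v\|\ge\omega$. Define

$$\hat B'=\hat B+\frac{Mv\,v^TM}{(v,Mv)}.$$

Since $Mv\perp Q$, the matrices $\hat B'$ and $\hat B$ agree on $Q$. Replacing $\hat B$ by $\hat B'$ in (6) therefore changes no answer, and the result has Rayleigh quotient at most $1/2$.

On the other hand, $\theta\hat A-\hat B'$ is positive semidefinite and annihilates $v$. So $0\le\hat B'\le\hat A$, and the largest eigenvalue of the new pencil is $\theta$, with eigenvector $v$. The modification has rank one, so the second eigenvalue is at most $1/2$. Finally, $(\hat u,v)/\|v\|=\|v\|\ge\omega$.

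The new problem thus satisfies (1) and (2), but the error of the result is at least $g$. This contradicts (3). □

For $0<a<b$, let $\nu_{a,b}$ be the distribution of $1/t$, where $t$ has the arcsine distribution on $[1/b,1/a]$. It is a probability measure on $[a,b]$.

**Lemma 5** *If $b/a\ge2$, then every polynomial $p$ of degree at most $D$ with $p(0)=1$ satisfies*

$$\int\log|p|\,d\nu_{a,b}\ge-3D\sqrt{a/b}.$$

*In particular, by Jensen's inequality, $\int p^2\,d\nu_{a,b}\ge\exp(-6D\sqrt{a/b})$.*

**PROOF.** For the arcsine distribution on $[\alpha,\beta]$ with $\alpha>0$, the mean of $\log|t-w|$ is at least $\log((\beta-\alpha)/4)$ for every complex $w$. The mean of $\log t$ equals $\log((\sqrt\alpha+\sqrt\beta)^2/4)$. The polynomial $t^Dp(1/t)$ is monic of degree $D$. Hence

$$\int\log|p|\,d\nu_{a,b}\ge-D\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}=-2D\operatorname{artanh}\sqrt{a/b}.$$

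It remains to note that $2\operatorname{artanh}x\le3x$ for $0\le x\le1/\sqrt2$. □

We realize $\nu_{a,b}$ by a matrix as follows. Take its Gauss quadrature with at least $N+1$ nodes. Let $J$ be the diagonal matrix of the nodes, and let $e$ be the vector of square roots of the weights. Then $aI\le J\le bI$, $\|e\|=1$, and

$$\|p(J)e\|^2=\int p^2\,d\nu_{a,b}\qquad(\deg p\le N). \tag{9}$$

As the number of nodes grows, $(e,J^{-1}e)$ tends to $(1/a+1/b)/2$.

**PROOF of Theorem 2.** Let $N=N(\kappa,g,\omega,\varepsilon)$. We apply Lemma 3 to three problems, each time with a successful eigensolver in the corresponding dimension.

*The initial angle.* Take $(J,e)$ for $[a,b]=[2g/\kappa,\,1-1/\kappa]$. Then $b/a\ge2$ and $\sqrt{a/b}\le2\sqrt{g/\kappa}$. Put

$$\theta=1/2+g,\qquad\hat A=J+\kappa^{-1}I,\qquad\hat B=\theta\kappa^{-1}I,\qquad\hat u=e.$$

Lemma 4 applies, and $\theta\hat A-\hat B=\theta J$. By (7), the residual in (8) is $p(J)e$ with $\deg p\le N$ and $p(0)=1$. Lemma 5 and (9) give

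$$N\ge\tfrac16\sqrt{\kappa/g}\;\ell. \tag{10}$$

*The accuracy.* In the same problem, replace $J$ by $J_0=0\oplus J$ and take $\hat u=(1,e)/\sqrt2$. Now (1) and (2) hold with $\mu_1=\theta$. Every nonzero $y\in Q$ is $p(J_0)\hat u$ with $\deg p\le N$. Lemma 5 gives

$$s:=\frac{(y,J_0y)}{(y,y)}\ge\frac{a\int p^2d\nu_{a,b}}{p(0)^2+\int p^2d\nu_{a,b}}\ge\frac g\kappa\,e^{-12N\sqrt{g/\kappa}}.$$

The error of $y$ equals $\theta s/(s+1/\kappa)$, which is at least $(g/2)\,e^{-12N\sqrt{g/\kappa}}$. Since $\varepsilon\le1/4$, we obtain

$$N\ge\tfrac1{24}\sqrt{\kappa/g}\,\log(1/\varepsilon). \tag{11}$$

*The quadratic term.* Let $C_0$ be a large absolute constant. If $\ell<C_0\log(1/g)$, then $\sqrt\kappa\,\log(1/g)\,\ell^2\le C\sqrt{\kappa/g}\,\ell$, and (10) suffices. So assume $\ell\ge C_0\log(1/g)$. Put

$$h=\frac{4\pi^2}{\ell},\qquad r=1+\left\lfloor\frac1h\log\frac1{2g}\right\rfloor,\qquad\xi_i=ge^{(i-1)h}\quad(1\le i\le r).$$

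Then $\xi_i\in[g,1/2]$ and

$$\frac{\ell\log(1/g)}{8\pi^2}\le r\le\ell^2. \tag{12}$$

Take $(J,e)$ for $[a,b]=[1/\kappa,1]$, with so many nodes that $\sigma:=(e,J^{-1}e)\ge\kappa/2$. Define

$$E=e\otimes I_r,\qquad Z=\operatorname{diag}(1/2-\xi_i),\qquad f=r^{-1/2}(1,\dots,1)^T,$$

$$\hat A=J\otimes I_r,\qquad\hat B=\sigma^{-1}EZE^T,\qquad\hat u=Ef.$$

We have $E^TE=I$ and $E^T\hat A^{-1}E=\sigma I$. So the nonzero eigenvalues of $\hat A^{-1}\hat B$ are those of $Z$, and Lemma 4 applies. For $\theta_i=1/2+\xi_i$ it gives $q_i\in Q$ whose residuals satisfy $\|\rho_i\|<\omega$, where

$$\rho_i=Eb_i-\theta_i\hat Aq_i,\qquad b_i=f+\sigma^{-1}ZE^Tq_i. \tag{13}$$

We first show that the vectors $b_i$ are sufficiently independent. Multiplying (13) by $\sigma^{-1}E^T\hat A^{-1}$ gives

$$b_i-\theta_i\sigma^{-1}E^Tq_i=d_i,\qquad\|d_i\|\le2\omega.$$

It follows that $(\theta_iI-Z)b_i=\theta_if-Zd_i$. Since $\theta_iI-Z\ge2gI$ and $\|Z\|\le1/2$, the matrix $W=[b_1,\dots,b_r]$ satisfies

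$$\left\|W-r^{-1/2}K\operatorname{diag}(\theta_i)\right\|\le\frac{\sqrt r\,\omega}{2g},\qquad K_{ji}=\frac1{\xi_j+\xi_i}=\frac{\operatorname{sech}((j-i)h/2)}{2\sqrt{\xi_j\xi_i}}.$$

By Poisson summation, the Toeplitz matrix with entries $\operatorname{sech}((j-i)h/2)$ has the symbol

$$\frac{2\pi}h\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(t+2\pi k)}h\ \ge\ \frac{2\pi}h\,e^{-\pi^2/h}\ \ge\ \omega^{1/4}\qquad(|t|\le\pi).$$

As $\xi_i\le1/2$, we get $K\ge\omega^{1/4}I$. Using (12) and $g\ge\omega^{1/C_0}$, we find for large $C_0$ that

$$\sigma_{\min}(W)\ge\frac{\omega^{1/4}}{2\ell}-\frac{\ell\omega}{2g}\ge\omega^{1/2}.$$

The columns of $Y=[\theta_1q_1,\dots,\theta_rq_r]W^{-1}$ lie in $Q$, and (13) gives

$$\|E-\hat AY\|_F^2\le r\omega. \tag{14}$$

Thus the eigensolver has approximately solved $r$ linear systems with the matrix $\hat A$ and orthonormal right-hand sides.

We now bound the cost of (14). Let a vector polynomial $p(z)=\sum p_kz^k$, with $p_k\in\mathbb R^r$, represent the vector $\sum\hat A^kEp_k$. Then $\hat A$ acts as multiplication by $z$, while $\hat u$ and the range of $\hat B$ are represented by constants. Let $Sp=(p-p(0))/z$.

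We claim that $Q$ is represented within an $S$-invariant space $\mathcal P$ of polynomials of degree less than $N$, with $\dim\mathcal P\le N+r$. Start with the constants. By (7), each step adds one polynomial $p+z\tilde p$, where $p$ and $\tilde p$ lie in the current space. Its image $Sp+\tilde p$ also lies in the current space. This proves the claim.

Let $F:\mathbb R^r\to\mathcal P$ map the coordinate vectors to representatives of the columns of $Y$. Let $G:\mathcal P\to\mathbb R^r$ be evaluation at zero. The operator $S$ is nilpotent on $\mathcal P$, and $p(z)=G(I-zS)^{-1}p$. Therefore $E-\hat AY$ is represented by the matrix polynomial

$$R(z)=I_r-zG(I-zS)^{-1}F.$$

Since $\det(I-zS)=1$, we have

$$\det R(z)=\det\left(I-z(S+FG)\right).$$

This scalar polynomial has degree at most $N+r$ and equals $1$ at zero.

The entries of $R$ have degree at most $N$, so (9) and (14) give $\int\|R\|_F^2\,d\nu_{a,b}\le r\omega$. Also $|\det R|^2\le(\|R\|_F^2/r)^r$. Lemma 5 and Jensen's inequality now yield

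$$-\frac{3(N+r)}{\sqrt\kappa}\le\int\log|\det R|\,d\nu_{a,b}\le\frac r2\log\omega.$$

For $\ell\ge12$ this gives $N\ge\sqrt\kappa\,r\ell/12$. Together with (10), (11) and (12), this proves the theorem. □

**Corollary 6** *Suppose that, in every dimension, some deterministic eigensolver with $N$ steps satisfies $\mu(x)\ge\mu(u^{(k)})$ on all problems that obey (1) with $\kappa=2$ and $g=1/4$ and have $(u,Tu_1)\ne0$. Then $N\ge ck^2$.*

**PROOF.** It suffices to consider large $k$. Take $\varepsilon=1/4$ and $\omega=e^{-k/2}$. By (5), PCGNULL achieves (3) in $k$ steps, so the eigensolver achieves (3) as well. Apply Theorem 2. □

**Remark 7** *Theorem 2 allows unlimited memory. It covers LOBPCG and the Davidson and Jacobi–Davidson methods, provided that any additional initial vectors are chosen deterministically. If all new trial vectors have the form $T^{-1}(Ay+Bz)$, with $y,z$ in the current trial subspace, then each solve adds at most one dimension. The bound then also applies to the number of solves.*

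*The quadratic term is caused by inexact preconditioning. For $T=A$, one Krylov subspace serves all shifts, and the Lanczos method has no such term.*

## 4 An eigensolver that attains the lower bound

**Theorem 8** *For $\kappa\ge2$, $0<g,\varepsilon\le1/4$ and $0<\omega\le1/2$,*

$$N(\kappa,g,\omega,\varepsilon)\le C\left(\sqrt{\kappa/g}\,\Big(L+\log\frac1\varepsilon\Big)+\sqrt\kappa\,\log\frac1g\;L^2\right).$$

*In particular, (4) holds if $\omega\le g/\kappa$, since then $L\le2\ell$.*

The method locates $\mu_1$ by repeatedly shrinking an interval. Its basic operation is a test with parameters $\theta\in[0,1]$ and $\Delta\in\,]0,1/3]$. The test must find a vector $y$ with $\mu(y)>\theta$ whenever

$$\theta+\Delta\le\mu_1\le\theta+2\Delta. \tag{15}$$

A Krylov method for $\theta A-B$ is not enough, because $u$ may be orthogonal to the negative eigenspace of that matrix. We construct a larger operator whose lowest eigenvector can be expressed through $u_1$.

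Fix an integer $m\ge1$. For $0\le j\le2m$, put

$$\varphi_j=\frac{\pi j}{4m},\qquad\xi_j=\sin^2\varphi_j,\qquad w(\varphi)=\left(\frac{\sin m\varphi}{m\sin\varphi}\right)^2.$$

Let $c_j=w(\varphi_j)$ for $0<j<2m$, let $c_0=1/2$, and let $c_{2m}=w(\varphi_{2m})/2$. We discard the indices with $c_j=0$.

The Fejér kernel $w$ is a polynomial of degree $m-1$ in $\sin^2\varphi$, with mean $1/m$ on $[0,\pi/2]$. The midpoint and trapezoidal rules with $m$ cells on this interval are exact for polynomials of degree less than $2m$ in $\sin^2\varphi$. Hence

$$\sum_{j\text{ odd}}c_j=\sum_{j\text{ even}}c_j=1,\qquad\sum_{j\text{ odd}}c_j\xi_j^i=\sum_{j\text{ even}}c_j\xi_j^i\quad(i\le m). \tag{16}$$

Define

$$F_{\rm odd}(z)=\sum_{j\text{ odd}}\frac{c_jz}{1+z\xi_j/(6\Delta)},$$

and define $F_{\rm even}$ by the same sum over even $j$. For $0\le z\le3\Delta$ we have $z\xi_j/(6\Delta)\le1/2$. Expanding in a geometric series and using (16) gives

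$$\tfrac23z\le F_{\rm odd}(z)\le z,\qquad|F_{\rm odd}(z)-F_{\rm even}(z)|\le\eta:=2^{1-m}\Delta. \tag{17}$$

Put $\alpha=1/(2\kappa)$ and $s_j=6\Delta/\xi_j$ for $j\ge1$. Let $G_j=\alpha I$ for even $j$, and $G_j=A-\alpha I>0$ for odd $j$. On tuples $Y=(y_0,\dots,y_{2m})$ of vectors we use the scalar product with

$$\|Y\|^2=\sum_jc_j\|y_j\|_{G_j}^2.$$

For real $\tau$, let $H_\tau$ be the self-adjoint operator with the quadratic form

$$\langle H_\tau Y,Y\rangle=(y_0,(\theta A-B)y_0)+\tau\alpha\|y_0\|^2+\sum_{j\ge1}c_js_j\|y_j-y_0\|_{G_j}^2. \tag{18}$$

Explicitly, $(H_\tau Y)_j=s_j(y_j-y_0)$ for $j\ge1$, and

$$(H_\tau Y)_0=\frac2\alpha\Big((\theta A-B+\tau\alpha I)y_0+\sum_{j\ge1}c_js_jG_j(y_0-y_j)\Big).$$

The terms with odd $j$ can be added before multiplying by $A$. So an application of $H_\tau$ costs at most two steps, whatever the value of $m$.

We have $H_\tau=H_0+\tau P$, where $PY=(2y_0,0,\dots,0)$ and $\|P\|=2$. Moreover,

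$$s_j\le24m^2\Delta,\qquad\sum_jc_j\|G_j\|\le1,\qquad\|y_0\|^2\le4\kappa\|Y\|^2.$$

Substituting these bounds into (18) gives, for $|\tau|\le1$,

$$H_\tau\le\Lambda:=240\,\kappa\,(1+m^2\Delta). \tag{19}$$

Let $V$ be the unit vector proportional to $(u,0,\dots,0)$, and put $\omega'=\omega/(2\sqrt\kappa)$.

**Lemma 9** *Assume (15). There are $z_*\in[\Delta,3\Delta]$ and $\tau_*\in[-\eta,\eta]$ such that $-z_*$ is the smallest eigenvalue of $H_{\tau_*}$. A corresponding unit eigenvector $\Phi$ satisfies $|\langle\Phi,V\rangle|\ge\omega'$.*

**PROOF.** By (15) and (17), there is $z_*\in[\Delta,3\Delta]$ with $F_{\rm odd}(z_*)=\mu_1-\theta$. Put $\tau_*=F_{\rm odd}(z_*)-F_{\rm even}(z_*)$.

For fixed $y_0$, the form $\langle(H_{\tau_*}+z_*)Y,Y\rangle$ is minimized by $y_j=y_0/(1+z_*/s_j)$. The minimum is the quadratic form, evaluated at $y_0$, of

$$\theta A-B+\tau_*\alpha I+F_{\rm odd}(z_*)(A-\alpha I)+F_{\rm even}(z_*)\alpha I=\mu_1A-B.$$

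Therefore $H_{\tau_*}+z_*\ge0$, and the minimizing tuple $Y$ with $y_0=u_1$ is a null vector. It satisfies $\|Y\|^2\le\sum c_j\|G_j\|\le1$ and $|\langle Y,V\rangle|=\sqrt{\alpha/2}\,|(u,u_1)|\ge\omega'$. □

Let $\Pi_\tau$ be the spectral projector of $H_\tau$ for $]-\infty,-\Delta/2]$.

**Lemma 10** *Let $|\tau|\le\Delta/8$ and $\|\Pi_\tau V\|\ge\chi>0$. Let $p$ be the Chebyshev polynomial for $[-\Delta/4,\Lambda]$ of degree*

$$k=\left\lceil C\sqrt{\Lambda/\Delta}\,\log\frac\Lambda{\Delta\chi}\right\rceil,$$

*with $C$ sufficiently large. Then the component $y_0$ of $Y=p(H_\tau)V$ satisfies $\mu(y_0)>\theta$.*

**PROOF.** We have $|p|\le1$ on $[-\Delta/4,\Lambda]$, and $|p|\ge\frac12\exp(k\sqrt{\Delta/(3\Lambda)})$ on $]-\infty,-\Delta/2]$. By (19) and the spectral theorem,

$$\langle(H_\tau+\Delta/4)Y,Y\rangle\le2\Lambda-\frac\Delta{16}\,\chi^2\exp\left(2k\sqrt{\Delta/(3\Lambda)}\right)<0.$$

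By (18), the left-hand side is at least $(y_0,(\theta A-B)y_0)+(\Delta/4-2|\tau|)\|Y\|^2$. Hence $(y_0,(\theta A-B)y_0)<0$. □

**PROOF of Theorem 8.** *The test.* Take $\tau=0$ and $m=\lceil\log_2(16/\omega')\rceil$, and assume (15). By Lemma 9,

$$\|(H_0+z_*)\Phi\|\le2\eta\le\omega'\Delta/4.$$

On the range of $I-\Pi_0$ we have $H_0+z_*\ge\Delta/2$. So $\|(I-\Pi_0)\Phi\|\le\omega'/2$, which implies $\|\Pi_0V\|\ge\omega'/2$. Lemma 10 applies with $\chi=\omega'/2$. For $\Delta\ge g/6$, the test costs at most

$$C\sqrt\kappa\,(\Delta^{-1/2}+L)\,L \tag{20}$$

steps. We run it for this prescribed number of steps whether or not (15) holds.

*The search.* We maintain a vector $x$ and numbers $a,b$ with

$$a\le\mu(x)\le\mu_1\le b,$$

starting from $x=u$, $a=0$, $b=1$. Run the test with $\Delta=(b-a)/3$ and $\theta=a+\Delta$. If it produces $y$ with $\mu(y)>\theta$, set $x=y$ and $a=\theta$. Otherwise (15) is false, so $\mu_1<\theta+\Delta$, and we set $b=\theta+\Delta$.

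Each stage multiplies $b-a$ by $2/3$. We stop when $b-a\le g/2$. Summing (20) over the $O(\log(1/g))$ stages gives

$$C\left(\sqrt{\kappa/g}\,L+\sqrt\kappa\,\log(1/g)\,L^2\right).$$

*The final phase.* Put $\theta=b+g/2$ and $\tilde A=\theta A-B$. The spectrum of $\tilde A$ lies in $[g/(2\kappa),2]$. A Chebyshev iteration of length $C\sqrt{\kappa/g}$ therefore defines a symmetric positive definite preconditioner $\tilde T$ with $\|I-\tilde T^{-1}\tilde A\|_{\tilde A}\le1/2$.

The pencil $\tilde A-\lambda A$ has the eigenvalues $\lambda_i=\theta-\mu_i$ and the Rayleigh quotient $\lambda(x)=\theta-\mu(x)$. We have $\lambda_1\le g$ and $\lambda_2\ge\lambda_1+g$, so $\lambda_1/\lambda_2\le1/2$. Also $\lambda(x)-\lambda_1\le g/2$.

We use Theorem 4 of Knyazev and Neymeyr (2003). It states that if $\|I-\tilde T^{-1}\tilde A\|_{\tilde A}\le\gamma<1$ and $\lambda(x)\in[\lambda_1,\lambda_2[$, then the step

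$$x'=x-\tilde T^{-1}(\tilde Ax-\lambda(x)Ax)$$

does not increase $\lambda(x)$ and multiplies $(\lambda(x)-\lambda_1)/(\lambda_2-\lambda(x))$ by at most $(\gamma+(1-\gamma)\lambda_1/\lambda_2)^2$. Here this factor is at most $9/16$. After $j$ such steps,

$$\mu_1-\mu(x)\le\left(\frac9{16}\right)^j\frac{(g/2)(\lambda_2-\lambda_1)}{\lambda_2-\lambda_1-g/2}\le\left(\frac9{16}\right)^jg.$$

Thus (3) is reached after $C\sqrt{\kappa/g}\,\log(1/\varepsilon)$ further steps. □

**Remark 11** *Let $\omega\le g/\kappa$. By (4), a deterministic method attains the PCGNULL bound up to a constant factor precisely when $\log(1/g)\,\ell^2\lesssim g^{-1/2}\log(1/(\omega\varepsilon))$.*

*The method above is of the inner-outer type. In this worst-case sense, no deterministic method without inner iterations can improve on it by more than a constant factor.*

## 5 A randomized eigensolver

The deterministic test needs $m$ to be logarithmic in $\omega'$, so that the unknown number $\tau_*$ is negligible. We now keep $m$ bounded and choose $\tau$ at random.

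**Theorem 12** *Let $0<\delta\le1/2$. There is a randomized eigensolver with at most*

$$C\sqrt{\kappa/g}\,\Big(L\log\frac1\delta+\log\frac1\varepsilon\Big)$$

*steps that, on every problem satisfying (1) and (2), achieves (3) with probability at least $1-\delta$. It starts from the given vector $u$ and uses no random vectors.*

**PROOF.** We use a standard estimate of Cartan type; cf. Levin (1996). If $f$ is analytic near the closed unit disk, $|f|\le\mathcal M$ on the disk, and $f(0)\ne0$, then

$$\int_{-1/2}^{1/2}\log\frac{\mathcal M}{|f(x)|}\,dx\le C_1\log\frac{\mathcal M}{|f(0)|}, \tag{21}$$

with an absolute constant $C_1\ge1$.

To see this, use the Poisson–Jensen formula. It writes $\log(\mathcal M/|f|)$ as a nonnegative harmonic function plus Green functions with poles at the zeros of $f$. Harnack's inequality handles the harmonic function and the poles of modulus at least $3/4$. Each remaining Green function has a bounded integral and is at least $\log(4/3)$ at zero. This proves (21).

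Choose the absolute constant $m$ so that $32C_1\eta\le\Delta/4$, and let $\tau$ be uniformly distributed on $[-\eta,\eta]$. Assume (15). Define $t>0$ by $e^{t\Delta/4}=2(\omega')^{-4C_1}$, and consider the entire function

$$f(\zeta)=\left\langle e^{-t(H_0+\zeta P+z_*)}V,\Phi\right\rangle.$$

By Lemma 9, $|f(\tau_*)|\ge\omega'$. Since $H_{\tau_*}+z_*\ge0$ and $\|P\|=2$, we also have $|f(\zeta)|\le e^{2t|\zeta-\tau_*|}$.

Apply (21) to the disk with center $\tau_*$ and radius $4\eta$, with $\mathcal M=e^{8t\eta}$. The interval $[-\eta,\eta]$ occupies half of $[\tau_*-2\eta,\tau_*+2\eta]$. Hence

$$\mathbb E\log\frac{\mathcal M}{|f(\tau)|}\le2C_1\Big(8t\eta+\log\frac1{\omega'}\Big).$$

By Markov's inequality, $|f(\tau)|\ge(\omega')^{4C_1}e^{-t\Delta/4}$ with probability at least $1/2$. In this event, since $z_*\ge\Delta$,

$$\|e^{-tH_\tau}V\|\ge e^{tz_*}|f(\tau)|\ge(\omega')^{4C_1}e^{3t\Delta/4}=2e^{t\Delta/2}.$$

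On the other hand, $H_\tau\ge-z_*-4\eta\ge-4\Delta$, so

$$\|e^{-tH_\tau}V\|\le e^{4t\Delta}\|\Pi_\tau V\|+e^{t\Delta/2}.$$

Comparing the two inequalities gives

$$\|\Pi_\tau V\|\ge e^{-7t\Delta/2}=2^{-14}(\omega')^{56C_1}.$$

Lemma 10 now provides a test that succeeds with probability at least $1/2$ under (15). Since $m$ is bounded, it costs at most $C\sqrt{\kappa/\Delta}\,L$ steps for $\Delta\ge g/6$.

Use this test in the search of Theorem 8. The number of stages is fixed in advance, so we can number them $i=1,2,\dots$ backwards from the last. At stage $i$, repeat the test independently $i+\lceil\log_2(1/\delta)\rceil$ times.

A reported vector is checked through its Rayleigh quotient. So the search can go wrong only if (15) holds at some stage and all repetitions fail. This has probability at most $\sum_i2^{-i}\delta\le\delta$.

At stage $i$ we have $\Delta\ge(3/2)^{i-1}g/6$. The total cost of the search is therefore at most

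$$C\sqrt{\kappa/g}\,L\sum_{i\ge1}\Big(i+\log\frac1\delta\Big)\Big(\frac23\Big)^{i/2}\le C\sqrt{\kappa/g}\,L\log\frac1\delta.$$

The final phase is unchanged. □

**Remark 13** *For fixed $\delta$, Theorem 12 matches the PCGNULL bound that follows from (5), up to a constant factor. For fixed $\kappa$, $g$ and $\varepsilon$, the randomized method needs $O(\ell)$ steps, while the deterministic complexity is of order $\ell^2$.*

*In the hard problems of Theorem 2, the adversary chooses the eigenvalue after seeing the subspace explored by the method. That theorem therefore says nothing about an initial vector drawn at random independently of the matrices, and it does not conflict with the experiments of Knyazev and Neymeyr (2003).*

## Conclusion

For $\omega\le g/\kappa$, formula (4) gives the deterministic complexity of the preconditioned symmetric eigenvalue problem up to absolute constants. It exceeds the PCGNULL bound by the additive term $\sqrt\kappa\log(1/g)\log^2(1/\omega)$. No deterministic eigensolver follows PCGNULL within a constant factor on all problems, and the worst-case cost of matching $k$ of its steps is of order $k^2$. Random scalar parameters restore the PCGNULL bound, up to a constant factor, for every initial vector satisfying (2).

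The methods of Sections 4 and 5 use the bounds in (1) and (2), and are analyzed in exact arithmetic. Their constants are large, and we have not tested them numerically. For $\omega>g/\kappa$, our upper and lower bounds may differ by powers of $\log(\kappa/g)$.
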